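# The Price of Efficient Learning with Partially Observed Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic classification when the learner may view only a few of the $d$ binary attributes of each training example. We give a single polynomial-time algorithm that competes with every class that contains a constant predictor and is learnable, by any means, from $k$ attributes per example. To reach excess error $\epsilon$, it views $O(k/\sqrt\epsilon)$ attributes of each of $d^{O(k/\sqrt\epsilon)}$ examples. Unless $\mathrm{NP}=\mathrm{RP}$, both the number of attributes and the exponent are optimal up to absolute constants for every $k\ge4$. The lower bounds hold for improper learners. They concern a class for which $d^{O(k)}/\epsilon^2$ examples suffice as soon as either the limit on time or the limit on attributes is lifted. For large $k$, an exponent of order $1/\sqrt\epsilon$ remains necessary even if the learner views $d^{0.99}$ attributes of every example.

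## 1 Introduction

A clinic wants to build a diagnostic rule from hundreds of laboratory tests, but each volunteer agrees to only a handful of them. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) showed that, for linear regression, recruiting more volunteers makes up for the missing tests and training remains efficient. Their method relies on the squared loss, and they asked about other losses. Behind this lies a general question: if a few attributes per example carry enough information to learn, can that information be used in polynomial time?

We answer the question for agnostic classification with randomized classifiers. Efficient learning is always possible, but it costs more attributes and more examples, and we determine both costs. A learner can have any two of polynomial time, few attributes, and a sample size whose exponent does not depend on the accuracy. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot in general have all three.

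The lower bounds come from a feature special to partial observation. The learner must do well on every distribution that is consistent with what it saw. We build a distribution that is easy to sample and that has a conflicting look-alike if a given formula is satisfiable. A correct learner has to guard against the look-alike, and the accuracy it gives up in doing so reveals that the formula is satisfiable.

### 1.1 Related Work

The model is due to Ben-David and Dichterman (1998). Hazan and Koren (2012) improved the regression bounds of Cesa-Bianchi et al. (2010). Bullins, Hazan and Koren (2016) showed that the absolute and hinge losses cannot be minimized over linear predictors to arbitrary precision. Their obstacle is a lack of information, whereas in our problem the information is present.

Foster, Kale and Karloff (2016) proved computational hardness for online sparse regression, where the predictions themselves must use few attributes. Closer in spirit, Montanari (2015) and Bresler, Gamarnik and Shah (2014) showed that it can be hard to recover a graphical model from its sufficient statistics. Those results concern parameter estimation from prescribed statistics. Our learner chooses its own observations and may output any efficiently computable predictor.

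Trade-offs between time and sample size for improper learning have mostly rested on cryptographic or average-case assumptions (Decatur, Goldreich and Ron, 1999; Shalev-Shwartz, Shamir and Tromer, 2012; Daniely, Linial and Shalev-Shwartz, 2013). Applebaum, Barak and Xiao (2008) identified barriers to basing the hardness of improper learning on NP-hardness. Blanc, Koch, Strassle and Tan (2025) obtained trade-offs from the worst-case hardness of NP, for specially constructed classes under full information. Our class is easy under full information, so the hardness is caused by the missing attributes. We know of no earlier NP-hardness result of this kind.

Several ingredients are borrowed. Theorem 1 uses the duality between local indistinguishability and polynomial approximation (Bogdanov, Ishai, Viola and Williamson, 2016). Our algorithm combines polynomial regression (Kalai, Klivans, Mansour and Servedio, 2008), extrapolation in the noise level (Cook and Stefanski, 1994), and projection onto violated constraints (Agmon, 1954). The reduction hides a witness by secret sharing, in the spirit of zero-knowledge PCPs and private circuits (Kilian, Petrank and Tardos, 1997; Ishai, Sahai and Wagner, 2003). It also uses parity constraints on expanders (Urquhart, 1987) and interpolation nodes like those of Špalek (2008). The first code in Lemma 5 is a variant of the construction of Girish and Servedio (2025). The second adapts the shifted matchings of Ambainis and Belovs (2023) to binary attributes.

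## 2 Main Results

An example is a pair $(x,y)\in\{\pm1\}^d\times\{\pm1\}$ drawn from an unknown distribution $\mathcal D$. A predictor is a function $g:\{\pm1\}^d\to[-1,1]$, and its risk is
$$L_{\mathcal D}(g)=\tfrac12\,\mathbb E\,[1-y\,g(x)].$$
This is the error probability of the classifier that outputs a random sign with mean $g(x)$. It is also half the absolute loss and half the hinge loss of $g$. The learner receives $m$ independent examples under one of two protocols.

- **Full information:** it sees every label and every attribute.
- **Partial information with budget $K$:** it sees every label and at most $K$ attributes of each example. It may choose them adaptively and may return to earlier examples.

A learner *learns a class $\mathcal H$ to accuracy $\epsilon$* if, for every $\mathcal D$, its output satisfies $\mathbb E\,L_{\mathcal D}(g)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon$. The output need not belong to $\mathcal H$. A learner is *efficient* if it is a randomized algorithm that outputs a circuit for $g$ in time polynomial in $d$. The degree of this polynomial may depend on all the other parameters.

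Let $\mathcal B_k$ be the class of all polynomials of degree at most $k$ that map $\{\pm1\}^d$ into $[-1,1]$. Let $\chi(x)\in\{\pm1\}^P$ list the monomials $\chi_S(x)=\prod_{i\in S}x_i$ with $|S|\le k$, so that $P\le(d+1)^k$. Write $p_w(x)=\langle w,\chi(x)\rangle$. By Parseval's identity, $p_w\in\mathcal B_k$ implies $\|w\|_2\le1$.

### 2.1 Baseline Algorithm

The risk of $p_w$ depends only on the vector $\mathbb E[y\chi(x)]$, and each coordinate of this vector involves at most $k$ attributes. This suggests the following procedure.

> **Algorithm 1: Baseline**
>
> 1. For each example, pick one of the $P$ sets $S$ uniformly, read $x_S$, and form the vector $P\,y\,\chi_S(x)\,e_S$.
> 2. Let $\bar v$ be the average of these vectors.
> 3. Output a $p_w\in\mathcal B_k$ that maximizes $\langle w,\bar v\rangle$.

**Theorem 1.** *Baseline learns $\mathcal B_k$ to accuracy $P/\sqrt m$ with budget $k$. Conversely, suppose that $\mathcal H$ contains a constant function and that some learner with budget $k$ learns $\mathcal H$ to accuracy $\alpha$. Then, for every $\mathcal D$,*
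$$\min_{h\in\mathcal B_k}L_{\mathcal D}(h)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+4\alpha .$$
*If such a learner exists for every $\alpha>0$, then $\mathcal H\subseteq\mathcal B_k$.*

Thus $\mathcal B_k$ is the largest class that contains a constant and can be learned from $k$ attributes. Baseline is not efficient, since its last step is a linear program with $2^{d+1}$ constraints.

With full information these constraints are unnecessary. One minimizes the hinge loss of $p_w$ over $\|w\|_2\le1$ by stochastic gradient descent and outputs $\mathrm{clip}(p_w)$, where $\mathrm{clip}$ is the projection onto $[-1,1]$. This takes $O(P/\epsilon^2)$ examples and polynomial time.

### 2.2 Gradient-based Learning with Random Imputation

We adapt the full information method in three steps.

First, we replace the hinge loss by a convex polynomial $Q$ of degree $2j$ that lies above it on the whole real line. The two need to be close only on $[-1,1]$. The kink of the hinge is an endpoint of this interval, which makes an error of $O(1/j^2)$ attainable.

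Second, we estimate gradients by reading $\ell$ random attributes and filling in the rest with random signs. The expected gradient is a polynomial in $\ell$. Fixed weights $c_\ell$ extrapolate it from $\ell\le K$ to $\ell=d$.

Third, we control the variance. Whenever an imputed point shows that $p_w$ is far from bounded, we enforce the constraint of $\mathcal B_k$ at that point.

> **Algorithm 2: Imputed Gradient Descent (IGD)**
>
> Parameters: $Q$, $(c_\ell)$, $H$, $\eta$, $T$, specified in Appendix A.2.
>
> $\mathrm{Impute}(x)$: draw $\ell$ uniformly from $\{0,\dots,K\}$. Read a uniformly random set of $\ell$ attributes, and fill in the others with independent uniform signs. Return the resulting point and $\ell$.
>
> Set $w_1=0$. For $t=1,\dots,T$:
>
> 1. Take two fresh examples $(x',y')$ and $(x,y)$. Let $(\tilde x',\ell')=\mathrm{Impute}(x')$ and $(\tilde x,\ell)=\mathrm{Impute}(x)$.
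> 2. Let $a=Q'(y\,p_{w_t}(\tilde x))$, and reset $a$ to $0$ if $|a|>H$. Let $v=(K+1)\,c_\ell\,a\,y\,\chi(\tilde x)$.
> 3. If $|p_{w_t}(\tilde x')|>2$, let $w_{t+1}$ be the projection of $w_t$ onto $\{w:|p_w(\tilde x')|\le1\}$. Otherwise, let it be the projection of $w_t-\eta v$ onto the unit ball.
>
> Output $g=\frac1T\sum_{t=1}^T\mathrm{clip}(p_{w_t})$.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $12k\lceil\sqrt{5/\epsilon}\,\rceil\le K\le d$. Then IGD learns $\mathcal B_k$ to accuracy $\epsilon$ with budget $K$. The numbers of examples and of arithmetic operations are at most*
$$d^{O(k)}\left(\frac{d}{\epsilon K}\right)^{O(k/\sqrt\epsilon)}\le\; d^{O(k/\sqrt\epsilon)}.$$

By Theorem 1, if any learner with budget $k$ learns a class containing a constant to accuracy $\alpha$, then IGD learns it to accuracy $4\alpha+\epsilon$. IGD needs no description of the class or of the other learner.

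### 2.3 Lower bounds and negative results

Compared with Baseline, IGD loses a factor $1/\sqrt\epsilon$ both in the budget and in the exponent of the sample size. Our main theorem shows that both losses are necessary.

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Fix $k$, $0<\epsilon\le\epsilon_0$ and $0<\delta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner with budget $K$ and $m$ examples learns $\mathcal B_k$ to accuracy $\epsilon$ for all large $d$, in any of these cases:*

*(a) $k\ge2$ and $K\le ck/\sqrt\epsilon$;*

*(b) $k\ge4$, $K\le d^{1/5}$ and $m\le d^{\,ck/\sqrt\epsilon}$;*

*(c) $k\ge C/\delta^3$, $K\le d^{1-\delta}$ and $m\le d^{\,c\delta^3k/\sqrt\epsilon}$.*

The table summarizes the results for fixed $k\ge4$, fixed small $\epsilon$ and large $d$, assuming $\mathrm{NP}\ne\mathrm{RP}$.

| Time | Attributes per example | Examples |
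|---|---|---|
| unrestricted | $k$ | $d^{O(k)}$ |
| polynomial | at most $ck/\sqrt\epsilon$ | learning is impossible |
| polynomial | from $40k/\sqrt\epsilon$ to $d^{1/5}$ | $d^{\Theta(k/\sqrt\epsilon)}$ |
| polynomial | $d^{1-o(1)}$ | $d^{O(k)}$ |

The last row shows that the budget $d^{1-\delta}$ in (c) cannot be raised to $d^{1-o(1)}$. The condition $k\ge2$ in (a) is also necessary, because $\mathcal B_1$ is an $\ell_1$ ball and Baseline is then efficient.

## 3 Proof Sketch of Theorem 3

From a formula $\varphi$ and an integer $n$ we build a quadratic penalty $u$ with values in $[0,1]$. If $\varphi$ is satisfiable, $u$ vanishes on secret-shared encodings of a witness. Otherwise $u\ge\gamma$ everywhere, where $\gamma$ is of order $1/n^2$.

Without a witness, we can still sample strings that violate exactly $j$ constraints in each gadget, for odd $j$ up to about $n^2$. The law of any $n$ coordinates is a polynomial of degree $O(n)$ in $j$. Extrapolating to $j=0$ gives a signed combination $\nu_+-\nu_-$ of samplable measures, of constant total mass. On any $n$ coordinates it agrees with the law $\nu_*$ of an encoded witness.

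We train the learner on a distribution $\mathcal D_0$ that rewards a predictor for having a large integral against $\nu_+-\nu_-$. If $\varphi$ is unsatisfiable, the predictor $1-2u$ can be stretched by a factor of about $1+\gamma$ and still be bounded. The learner must match this stretched predictor.

If $\varphi$ is satisfiable, there is a second distribution $\mathcal D_1$ that has the same $n$-wise marginals. The unstretched predictor is Bayes optimal for the average of $\mathcal D_0$ and $\mathcal D_1$. Whatever any predictor gains over it on $\mathcal D_0$ is therefore lost on $\mathcal D_1$, and the learner cannot afford the gain. Measuring the learner's risk on $\mathcal D_0$ decides satisfiability, and the reduction never has to sample $\mathcal D_1$.

For (b) and (c), we encode each coordinate so that a bounded low-degree polynomial can read it, while $K$ queries reveal it with probability only $d^{-\Omega(1)}$. Telling $\mathcal D_0$ from $\mathcal D_1$ then requires many such rare events within one example.

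## 4 Discussion and Extensions

The price we found depends on the loss. Under the squared loss, the algorithm of Cesa-Bianchi et al. (2010), applied to the monomials, learns $\mathcal B_k$ from $2k$ attributes in time polynomial in $d^k$ and $1/\epsilon$.

The lower bound also has a form for linear predictors. If the monomials of degree at most two are regarded as the attributes, then $\mathcal B_2$ is the class of linear predictors that are bounded on a known domain. It is learnable from one attribute per example, but by Theorem 3(a) efficient learners need $\Omega(1/\sqrt\epsilon)$.

Real-valued comparators are essential. A $\{\pm1\}$-valued member of $\mathcal B_k$ depends on at most $k2^{k-1}$ attributes (Nisan and Szegedy, 1994), so for fixed $k$ all such members can be enumerated in polynomial time.

The hardness of recognizing members of $\mathcal B_k$ can be removed at the cost of a stronger assumption. If the reduction starts from a language in $\mathrm{NP}\cap\mathrm{coNP}$, the stretched predictor comes with a certificate that it is bounded. Hence, unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{BPP}$, parts (a) and (b) hold for a subclass whose descriptions can be checked in polynomial time.

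Two questions remain open. For $K=d^{1-\delta}$, the coefficient of $k/\sqrt\epsilon$ in the exponent lies between order $\delta^3$ and order $\delta$. We also do not know whether (b) holds for $k=2$ and $k=3$.

## A Proofs

We write $(a)_i=a(a-1)\cdots(a-i+1)$ for the falling factorial, and $\nu(f)=\sum_x\nu(x)f(x)$ for a signed measure $\nu$.

### A.1 Proof of Theorem 1

Let $v=\mathbb E[y\chi(x)]$. The vectors formed by Baseline have mean $v$ and norm $P$, so $\mathbb E\|\bar v-v\|_2\le P/\sqrt m$. On $\mathcal B_k$ we have $L_{\mathcal D}(p_w)=(1-\langle w,v\rangle)/2$ and $\|w\|_2\le1$. The excess risk is therefore at most $\|\bar v-v\|_2$.

For the converse, fix $h\in\mathcal H$. Let $p$ be a best uniform approximation to $h$ of degree at most $k$, and let $\tau=\|h-p\|_\infty$. Suppose $\tau>0$. By linear programming duality, there is a signed measure $\psi$ with $\|\psi\|_1=1$ and $\psi(h)=\tau$ that annihilates all polynomials of degree at most $k$. Define
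$$\mathcal D_\pm(x,y)=\tfrac12\big(|\psi(x)|\pm y\,\psi(x)\big).$$

These distributions agree on the joint law of $y$ and any $k$ attributes. Once the learner's coins are fixed, the probability of a transcript is a product of such marginal probabilities, one per example. The output therefore has the same law under both distributions.

Every $g$ satisfies $L_{\mathcal D_+}(g)+L_{\mathcal D_-}(g)=1$. Moreover, $L_{\mathcal D_+}(h)=(1-\tau)/2$, and every constant has risk $1/2$ under $\mathcal D_-$. Adding the learner's two guarantees gives $1\le1-\tau/2+2\alpha$, so $\tau\le4\alpha$.

Finally, $p/(1+\tau)$ belongs to $\mathcal B_k$ and is uniformly within $2\tau$ of $h$. Its risk is thus within $\tau$ of the risk of $h$. If $\alpha$ can be arbitrarily small, then $\tau=0$ and $h\in\mathcal B_k$. ∎

### A.2 Proof of Theorem 2

Set $j=\lceil\sqrt{5/\epsilon}\,\rceil$ and $q=2jk$, so that $K\ge6q$. We first construct the surrogate loss.

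**Lemma 1.** *There is a polynomial $Q$ of degree $2j$, convex on $\mathbb R$, such that $Q(t)\le1-t+\epsilon$ on $[-1,1]$ and, for all real $t$,*
$$Q(t)\ge\max\{0,1-t\},\qquad|Q'(t)|\le(2\max\{1,|t|\})^{2j-1}.$$

*Proof.* Let $\xi$ be the largest zero of the Legendre polynomial $P_j$. It satisfies $\xi\ge\cos\frac{2\pi}{2j+1}$ (Szegő, 1975, Section 6.21), so $1-\xi\le\pi^2/(2j^2)\le\epsilon$.

Let $\kappa(t)$ be the multiple of $(P_j(t)/(t-\xi))^2$ with $\int_{-1}^1\kappa=1$. Since $P_j$ is orthogonal to polynomials of lower degree, $\int_{-1}^1(t-\xi)\kappa(t)\,dt=0$.

Define $R$ by $R''=\kappa$ and $R(-1)=R'(-1)=0$. Then $R$ is convex and nonnegative, $R'(1)=1$, and $R(1)=\int_{-1}^1(1-t)\kappa(t)\,dt=1-\xi$. Hence $R(t)\ge t-1$ everywhere and $R\le\epsilon$ on $[-1,1]$.

Take $Q(t)=1-t+R(t)$. On $[-1,1]$ we have $|Q'|\le1$. Outside this interval, the extremal growth property of Chebyshev polynomials gives $|Q'(t)|\le(2|t|)^{2j-1}$. ∎

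Let $x^{(\ell)}$ denote the imputed point when exactly $\ell$ attributes are read.

**Lemma 2.** *There are weights $c_\ell$, supported on $0\le\ell\le K/6$, with $\sum_\ell|c_\ell|\le\Gamma:=(66d/K)^q$, such that every polynomial $\Phi$ of degree at most $q$ satisfies $\sum_\ell c_\ell\,\mathbb E\,\Phi(x^{(\ell)})=\Phi(x)$.*

*Proof.* We have $\mathbb E\,\chi_S(x^{(\ell)})=\chi_S(x)\,(\ell)_{|S|}/(d)_{|S|}$. So $\mathbb E\,\Phi(x^{(\ell)})$ is a polynomial in $\ell$ of degree at most $q$, and its value at $\ell=d$ is $\Phi(x)$.

Let $b=\lfloor K/(6q)\rfloor\ge K/(12q)$. Take the Lagrange weights for evaluation at $d$ from the nodes $0,b,\dots,qb$. Their absolute values sum to at most
$$\sum_{i=0}^q\frac{d^q}{b^q\,i!\,(q-i)!}=\frac{(2d/b)^q}{q!}\le\left(\frac{2ed}{bq}\right)^q\le\Gamma.\qquad∎$$

The remaining parameters are
$$V=(d+1)(768j)^q,\qquad H=2\Gamma V/\epsilon,\qquad G=(K+1)\Gamma H\sqrt P,$$
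$$A=8G(K+1)144^k,\qquad\eta=\min\Big\{\frac{\epsilon}{2G^2},\frac1{4PA}\Big\},\qquad T=\Big\lceil\frac2{\eta\epsilon}\Big\rceil .$$
Note that $\|v\|_2\le G$ always. Fix $h=p_{w^\star}\in\mathcal B_k$. The next lemma shows that the gradient estimate is useful unless a violated constraint is likely to be found.

**Lemma 3.** *Condition on $w_t=w$, where $\|w\|_2\le1$, and let $\beta=\Pr[\,|p_w(\tilde x')|>2\,]$. Then*
$$\mathbb E\langle v,w-w^\star\rangle\ \ge\ 2\big(L_{\mathcal D}(\mathrm{clip}\,p_w)-L_{\mathcal D}(h)\big)-\tfrac32\epsilon-A\beta .$$

*Proof.* Write $p=p_w$. For $\ell\le K/6$, let $\mu_{x,\ell}$ be the product law obtained by reading each attribute of $x$ independently with probability $\ell/d$ and imputing the rest. Each coordinate takes each sign with probability at least $1/3$. Hypercontractivity (O'Donnell, 2014, Theorem 10.21) gives
$$\|p\|_{L^r(\mu_{x,\ell})}\le(3r)^{k/2}\,\|p\|_{L^2(\mu_{x,\ell})}\qquad(r\ge2).\tag{1}$$
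Call $x$ *good* if $\|p\|_{L^2(\mu_{x,\ell})}\le4$ for all $\ell\le K/6$, and *bad* otherwise.

Suppose $x$ is bad, as witnessed by $\ell$. By (1) with $r=4$ and the Paley–Zygmund inequality, $\mu_{x,\ell}(|p|>2)\ge\frac9{16}144^{-k}$. By the Chernoff bound, more than $K$ attributes are read with probability at most $2^{-K}\le\frac1{16}144^{-k}$. Hence some $\ell'\le K$ has $\Pr[|p(x^{(\ell')})|>2]\ge\frac12144^{-k}$. Impute chooses this $\ell'$ with probability $1/(K+1)$, so
$$\Pr[x\text{ is bad}]\le2(K+1)144^k\beta.\tag{2}$$

Now fix an example $(x,y)$ with $x$ good, and put
$$\Phi(z)=Q'(y\,p(z))\,y\,(p(z)-h(z)).$$
This polynomial has degree at most $q$. If $a$ were never reset, Lemma 2 would give $\mathbb E[\langle v,w-w^\star\rangle\mid x,y]=\Phi(x)$. By convexity and Lemma 1,
$$\Phi(x)\ge Q(y\,p(x))-Q(y\,h(x))\ge y\,h(x)-y\,\mathrm{clip}\,p(x)-\epsilon .$$

It remains to bound the effect of resetting. The law of $x^{(\ell)}$ arises from that of $\mu_{x,\ell}$ by conditioning on exactly $\ell$ attributes being read. This event has probability at least $1/(d+1)$, since $\ell$ is the mode of the binomial distribution. For $z=x^{(\ell)}$ with $\ell\le K/6$, Lemma 1 and (1) give
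$$\mathbb E\big[Q'(y\,p(z))^2\,|p(z)-h(z)|\big]\le2^{4j-1}\big(1+\mathbb E\,p(z)^{4j}\big)\le(d+1)\,8^{4j}(12j)^{2jk}\le V.$$
Resetting $a$ when $|a|>H$ therefore changes the expectation by at most $\Gamma V/H=\epsilon/2$.

For bad $x$ we use $\langle v,w-w^\star\rangle\ge-2G\ge y\,h(x)-y\,\mathrm{clip}\,p(x)-4G$. Averaging over $(x,y)$ and applying (2) proves the lemma. ∎

We now prove the theorem. The slab in step 3 contains both $0$ and $w^\star$. Projecting onto it keeps $w_t$ in the unit ball and moves it by at least $1/\sqrt P$. It therefore decreases $r_t=\|w_t-w^\star\|_2^2$ by at least $1/P$.

Given $w_t$, the choice of branch is independent of $v$. Since $|\langle v,w_t-w^\star\rangle|\le2G$, we obtain
$$\mathbb E[r_{t+1}\mid w_t]\le r_t-\frac\beta P+4\eta G\beta+\eta^2G^2-2\eta\,\mathbb E[\langle v,w_t-w^\star\rangle\mid w_t].$$
Substitute Lemma 3. The coefficient of $\beta$ becomes $2\eta A+4\eta G-1/P\le0$. Summing over $t$, and using $r_1\le1$ and the linearity of the risk, gives
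$$2\big(\mathbb E\,L_{\mathcal D}(g)-L_{\mathcal D}(h)\big)\le\tfrac32\epsilon+\frac1{2\eta T}+\frac{\eta G^2}2\le2\epsilon .$$
The algorithm uses $2T$ examples, and $T\le d^{O(k)}(d/(\epsilon K))^{O(q)}$. Each iteration takes $d^{O(k)}$ operations. The last inequality of the theorem follows from $1/\epsilon\le d^2$. ∎

### A.3 Proof of Theorem 3

We construct the penalty, then two labeled distributions, and then the codes. The last step combines them into an algorithm for satisfiability.

**The penalty.**

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $n\ge1$ and let $\gamma=c_0/n^2$. From a 3-CNF formula $\varphi$ one can compute in polynomial time:*

- *a quadratic polynomial $u:\{\pm1\}^D\to[0,1]$ and a point $x^\circ$ with $u(x^\circ)=1$;*
- *polynomial-time samplers for nonnegative measures $\nu_+$ and $\nu_-$ of known masses $\Lambda\le5/2$ and $\Lambda-1$.*

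*These objects satisfy:*

1. *$\nu_+(u)=\nu_-(u)$.*
2. *If $\varphi$ is unsatisfiable, then $u\ge\gamma$ everywhere.*
3. *If $\varphi$ is satisfiable, there is a probability measure $\nu_*$ on $\{u=0\}$ such that $\nu_+$ and $\nu_-+\nu_*$ have the same marginal on every $n$ coordinates.*

*Proof.* We work with $\{0,1\}$-valued coordinates, which is an affine change of variables.

*Equations.* The PCP theorem (Arora et al., 1998) transforms $\varphi$ into a 3-CNF formula that is satisfiable if $\varphi$ is, and in which otherwise every assignment violates a constant fraction of the clauses. Compute each clause by a constant number of NAND gates with fresh variables. Force its output $o$ to equal $1$ by the constraints $o'=\mathrm{NAND}(o,o)$ and $o=\mathrm{NAND}(o,o')$. This yields $N$ equations
$$w_aw_b+w_c+1\equiv0\pmod 2,\tag{3}$$
in which indices may repeat. They have a common solution if $\varphi$ is satisfiable. Otherwise every assignment violates at least $\eta_0N$ of them, for an absolute constant $\eta_0>0$.

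*Gadgets.* There is an absolute constant $\Delta$ such that, for every $M\ge2$, some loopless multigraph on $M$ vertices has maximum degree at most $\Delta$ and has at least $|U|$ edges leaving every set $U$ with $|U|\le M/2$. Indeed, take a bounded-degree expander and repeat its edges (Hoory, Linial and Wigderson, 2006). Fix such a graph for
$$s=2\Delta n,\qquad S=2s+2n+1,\qquad M=S^2+S+1.$$

Represent each variable $w_a$ as the sum modulo 2 of $S$ *shares* $w_{a,i}$. Equation (3) then expands into $M$ terms: the products $w_{a,i}w_{b,i'}$, the products $w_{c,i}w_{c,i}$, and the constant $1$. Give each equation its own copy of the graph, and identify the vertices with its terms.

For a term $v=\sigma\sigma'$, introduce a bit $z_v$ and the penalty
$$\sigma\sigma'-2(\sigma+\sigma')z_v+3z_v .$$
This equals $0$ if $z_v=\sigma\sigma'$, and equals $1$ or $3$ otherwise. For the constant term, $z_v$ is the constant $1$.

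Introduce also a bit $f_e$ for each edge, and $\lfloor(\deg v+1)/2\rfloor$ carry bits $b_{v,i}$ for each vertex. Add for each vertex the penalty
$$\Big(z_v+\sum_{e\ni v}f_e-2\sum_ib_{v,i}\Big)^2 .$$

Let $x^\circ$ have all shares and carries equal to $0$, and all bits $z_v$ and $f_e$ equal to $1$. This point maximizes every penalty. Let $u$ be the total penalty divided by its value at $x^\circ$. That value is at most $NM(3+(\Delta+1)^2)$.

If all the penalties of an equation vanish, then $\sum_vz_v$ is even, because each edge is counted twice. The assignment represented by the shares then satisfies that equation. Penalties are nonnegative integers and $M=O(n^2)$, so property 2 follows.

*Measures.* Consider a pair $(w,j)$ of one of two kinds: either $w$ solves all the equations and $j=0$, or $w=0$ and $j\le M$ is odd. Draw a string as follows.

- Choose uniformly random shares of $w$, and set each $z_v$ to the value of its term.
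- Independently for each equation, choose a uniformly random set $J$ of $j$ vertices. Choose the edge bits uniformly subject to $\sum_{e\ni v}f_e\equiv z_v+\mathbf 1[v\in J]\pmod2$ for all $v$.
- Set the first $\lfloor(z_v+\sum_{e\ni v}f_e)/2\rfloor$ carries of $v$ to $1$, and the others to $0$.

The assignment $w=0$ violates every equation (3). So for both kinds of pair, the right-hand sides in the second step have even sum. The graph is connected, so the linear system is solvable. The resulting string has total penalty exactly $Nj$. Call its law $\nu_*$ in the first case and $\nu_j$ in the second. Each $\nu_j$ can be sampled in polynomial time.

*Marginals.* Fix $n$ coordinates. They are functions of at most $2n$ shares and at most $\Delta n$ edge bits. For one equation, let $F$ be the set of these edges in its graph, and delete $F$.

Call a component *small* if it has at most $M/2$ vertices, and let $W$ be the union of the small components. Expansion gives $|W|\le2|F|<M$, so exactly one component is not small. Summed over the equations, the sizes $|W|$ total at most $s$.

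Given the shares and $J$, an assignment to $F$ extends to a solution exactly when, for every component $U$, its sum over the edges leaving $U$ has the parity of $\sum_{v\in U}(z_v+\mathbf 1[v\in J])$. All such assignments have equally many extensions. The condition for the large component follows from the others.

The conditional law of our $n$ coordinates is therefore determined by at most $2n+2s<S$ shares and by the sets $J\cap W$, through a rule that does not depend on $(w,j)$. These shares are independent and uniform for every $w$. For $I\subseteq W$,
$$\Pr[J\cap W=I]=\frac{(j)_{|I|}\,(M-j)_{|W|-|I|}}{(M)_{|W|}} .$$
Consequently, the probability under $\nu_j$ of any pattern on the $n$ coordinates is a polynomial in $j$ of degree at most $s$. If $\varphi$ is satisfiable, the value of this polynomial at $0$ is the probability of the pattern under $\nu_*$.

*Extrapolation.* Use the $s+1$ odd nodes $3$ and $t_i=(2i-1)^2$ for $1\le i\le s$. All are at most $M$. Let $\lambda_j$ be their Lagrange weights for evaluation at $0$.

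The identity $\cos(\pi\zeta/2)=\prod_{l\ge1}(1-\zeta^2/t_l)$, differentiated at $\zeta=2i-1$, gives $\prod_{l\ne i}|1-t_i/t_l|=\pi(2i-1)/4$. Dropping the factors with $l>s$ only increases this product. The same holds for the absolute value of the cosine product at $\zeta=\sqrt3$. Hence
$$|\lambda_{t_i}|\le\frac3{|t_i-3|}\cdot\frac4{\pi(2i-1)},\qquad|\lambda_3|\le\frac1{|\cos(\pi\sqrt3/2)|}<1.1 .$$
It follows that
$$\sum_j|\lambda_j|\le1.1+\frac6\pi+\frac{18}\pi\sum_{i\ge2}(2i-1)^{-3}<4 .$$

Put $\nu_+=\sum_{\lambda_j>0}\lambda_j\nu_j$ and $\nu_-=\sum_{\lambda_j<0}|\lambda_j|\nu_j$. The identity $\sum_j\lambda_j=1$ gives the stated masses. The identity $\sum_j\lambda_jj=0$ gives property 1. Exactness for polynomials of degree $s$ gives property 3. ∎

**The distributions.** Let $\delta^\circ$ be the unit mass at $x^\circ$, and let $Z=4\Lambda\le10$. Define two labeled distributions by the following table. The second is defined only when $\varphi$ is satisfiable.

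| | label $+1$ | label $-1$ |
|---|---|---|
| $Z\,\mathcal D_0$ | $2\nu_+$ | $\nu_++\nu_-+\delta^\circ$ |
| $Z\,\mathcal D_1$ | $2\nu_-+2\nu_*$ | $\nu_++\nu_-+\delta^\circ$ |

By Lemma 4, they agree on the joint law of the label and any $n$ coordinates. Let $C_i(g)=Z\,\mathbb E_{\mathcal D_i}[y\,g(x)]$, so that
$$C_0(g)=(\nu_+-\nu_-)(g)-g(x^\circ),\qquad C_1(g)=2\nu_*(g)-(\nu_+-\nu_-)(g)-g(x^\circ).$$

If $\varphi$ is satisfiable, then $h_1=1-2u\in\mathcal B_2$ and every predictor $g$ satisfy
$$C_1(h_1)=2,\qquad C_0(g)+C_1(g)=2\nu_*(g)-2g(x^\circ)\le4.\tag{4}$$
If $\varphi$ is unsatisfiable, then $h_0=1-2(u-\gamma)/(1-\gamma)$ belongs to $\mathcal B_2$, and
$$C_0(h_0)=2+\frac{2\gamma}{1-\gamma}\ge2+2\gamma.\tag{5}$$

**Codes that are hard to read.** A *code* maps a bit $b\in\{\pm1\}$ to a random string of signs $\mathrm{Enc}(b)$, using a random key drawn independently of $b$. Each key declares some sets of coordinates *revealing*. Supersets of revealing sets are revealing, and the empty set is not. We require that, given the key and $b$, the restriction of $\mathrm{Enc}(b)$ to any non-revealing set is uniform.

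The code has *leakage* $\theta$ if, for every set $I$ of fewer than $K$ coordinates and every coordinate $i$,
$$\Pr_{\rm key}\big[I\cup\{i\}\text{ is revealing and }I\text{ is not}\big]\le\theta .$$
It has *degree* $k_0$ and *fidelity* $\rho$ if some polynomial $F$ of degree at most $k_0$, bounded by $1$ in absolute value on the cube, satisfies $\mathbb E\,F(\mathrm{Enc}(b))=\rho b$. The identity code, whose single coordinate is revealing, has degree and fidelity $1$.

**Lemma 5.** *The following codes can be sampled in time polynomial in $L$.*

*(i) For $L\ge2$ a power of two, there is a code of length $2L^2$, leakage $K/L$, degree $2$ and fidelity $1$.*

*(ii) For fixed $r\ge2$, there is a randomly constructed code of length $rL$ and leakage $(K/L)^{r-1}$. With probability $1-o(1)$ as $L\to\infty$, it has degree $60r^3$ and fidelity $1-o(1)$.*

*Proof of (i).* Let $E=\mathbb F_2^{\log_2L}$. The key consists of a uniformly random invertible linear map $B$ on $E^2$ and an independent uniformly random permutation $\phi$ of $E$. Draw independent uniform signs $\sigma(e)$ for $e\in E$. The encoding is the pair of strings $X,Y$, indexed by $E^2$, given by
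$$X(B(a_1,a_2))=\sigma(a_2)(-1)^{\langle a_1,\phi(a_2)\rangle},$$
$$Y(B^{-\top}(a_1,a_2))=b\,\sigma(\phi^{-1}(a_1))(-1)^{\langle a_2,\phi^{-1}(a_1)\rangle}.$$

Let $F=L^{-3}\sum_{a,a'\in E^2}(-1)^{\langle a,a'\rangle}X(a)Y(a')$. The Hadamard matrix of order $L^2$ has norm $L$, so $|F|\le1$ on the cube. On an encoding, summing first over $a_1$ gives $\sum_a(-1)^{\langle a,a'\rangle}X(a)=L\,b\,Y(a')$. Hence $F=b$.

Call a set revealing if two of its coordinates use the same sign $\sigma(e)$. The restriction to any other set is uniform. Two given coordinates use the same sign with probability at most $1/L$. Within one string, this holds because $B^{-1}$ and $B^\top$ send a nonzero vector to a uniform nonzero vector. Across the strings, it holds because $\phi$ is uniform. A union bound gives the leakage.

*Proof of (ii).* The coordinates are $z^l_i$ with $l\in\{1,\dots,r\}$ and $i\in\mathbb Z_L$. A key is a uniform vector $\mathbf s\in\mathbb Z_L^r$ with $s_1=0$. It partitions the coordinates into the $L$ tuples $(z^l_{i+s_l})_{l\le r}$. To construct the code, draw once a table of independent uniform signs $A(\mathbf s,i)$. The encoding of $b$ is uniform subject to
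$$\prod_lz^l_{i+s_l}=b\,A(\mathbf s,i)\quad\text{for all }i .$$

Call a set revealing if it contains a whole tuple. The restriction to any other set is uniform. Adding a coordinate to $I$ creates at most $K^{r-1}$ candidate tuples, and each is a tuple for exactly one of the $L^{r-1}$ keys. This gives the leakage for every table.

To decode, set
$$Y_{\mathbf s}(z)=\frac1L\sum_iA(\mathbf s,i)\prod_lz^l_{i+s_l},\qquad F_0(z)=\sum_{\mathbf s}Y_{\mathbf s}(z)^{2r+1}.$$
For fixed $z$, the $Y_{\mathbf s}$ are independent averages of $L$ random signs, so $\mathbb E\exp(LY_{\mathbf s}^2/4)\le\sqrt2$. Let $\ell=\lceil L/\ln L\rceil$. For a fixed set of $\ell$ keys, the probability that $\sum Y_{\mathbf s}^2>12r$ is at most $2^{\ell/2}e^{-3rL}$. There are at most $e^{2(r-1)L}$ such sets and at most $e^{rL}$ strings.

Thus, except with probability $e^{-L}$, the $\ell$ largest values $Y_{\mathbf s}(z)^2$ sum to at most $12r$ for every $z$. Each remaining value is then at most $12r/\ell$. Since $|Y_{\mathbf s}|\le1$, for large $L$ and all $z$ we get
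$$|F_0(z)|\le12r+L^{r-1}(12r/\ell)^{r+1/2}\le13r .$$

If $z$ encodes $b$ with key $\mathbf s$, then $Y_{\mathbf s}(z)=b$, and the other rows of the table are independent of $z$. Averaging also over the table gives $\mathbb E|F_0(z)-b|=O(L^{r-1}L^{-r-1/2})$. By Markov's inequality, all but an $o(1)$ fraction of tables have $\mathbb E|F_0(\mathrm{Enc}(b))-b|\le1/L$.

Let $N_0=22r+1$, and let $R$ be the odd polynomial of degree $N_0$ with $R(\sin\omega)=\sin(N_0\omega)$. Put
$$F=R\big(F_0\cdot\sin(\pi/(2N_0))\big).$$
Since $13r\sin(\pi/(2N_0))<1$, we have $|F|\le1$. Also, $F$ is a Lipschitz function of $F_0$ that equals $b$ when $F_0=b$. Negating $z^1$ negates both $F$ and the encoded bit. Hence $\mathbb E\,F(\mathrm{Enc}(b))=\rho b$ with $\rho=1-O(1/L)$. The degree of $F$ is at most $r(2r+1)(22r+1)\le60r^3$. ∎

**The encoded distributions.** Fix a code of degree $k_0\le k/2$, and let $t=\lfloor k/(2k_0)\rfloor$. Encode $x\in\{\pm1\}^D$ by writing each $x_i$ as a product of $t$ random signs, and encoding each of these signs in its own *block* with a fresh key. Applying this to $\mathcal D_0$ and $\mathcal D_1$ gives distributions $\mathcal D_0'$ and $\mathcal D_1'$. Define $C_0'$ and $C_1'$ from them as before.

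Decode $x_i$ by the product of $F$ over its $t$ blocks. Given $h\in\mathcal B_2$, substitute the decoded values into the multilinear form of $h$. The result $h'$ belongs to $\mathcal B_k$, because a multilinear polynomial bounded by $1$ on $\{\pm1\}^D$ is bounded by $1$ on $[-1,1]^D$.

Given $x$, the decoded values are independent with means $\rho^tx_i$, so $h'$ has mean $h(\rho^tx)$. The quadratic $\tau\mapsto h(\tau x)$ is bounded by $1$ on $[-1,1]$, and is therefore $4$-Lipschitz there. Thus
$$|C_i'(h')-C_i(h)|\le40(1-\rho^t).\tag{6}$$
Averaging $g$ over the encoding in (4) also gives $C_0'(g)+C_1'(g)\le4$ for every predictor $g$.

**Lemma 6.** *Suppose $\varphi$ is satisfiable, and consider a learner with budget $K$ and $m$ examples. If $K<t(n+1)$, its output has the same law under $\mathcal D_0'$ and $\mathcal D_1'$. If the leakage satisfies $K\theta\le1/2$, the two laws are within total variation distance $m(2K\theta)^{t(n+1)}$.*

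*Proof.* Call a block *open* once the coordinates read in it form a revealing set. Fix the learner's coins and all the keys. The probability of a transcript is a product over the examples of terms
$$\sum_x\mathcal D(x,y)\prod_{i=1}^D\psi_i(x_i),$$
where $\mathcal D$ is $\mathcal D_0$ or $\mathcal D_1$, and $\psi_i(x_i)$ is the probability of the values read in the blocks of coordinate $i$.

Suppose one of these blocks is not open. Its observed values are uniform, and the signs encoded in the other $t-1$ blocks are uniform whatever $x_i$ is. So $\psi_i$ is constant. If fewer than $t(n+1)$ blocks of an example are open, at most $n$ factors are nonconstant, and the term is the same under both distributions.

The total variation distance is therefore at most the probability that some example has $t(n+1)$ open blocks. If $K<t(n+1)$, this probability is zero.

For the second claim, let the keys be random again. Condition on the coins, the transcript so far, and the times at which blocks opened. Consider a block that is not open, in which the set $I$ has been read. The observed values have probability $2^{-|I|}$ for both encoded signs and for every key under which $I$ is non-revealing. Hence the key has its original law, conditioned on $I$ being non-revealing. This event has probability at least $1-K\theta\ge1/2$.

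The next query thus opens a new block with conditional probability at most $2\theta$. Each example receives at most $K$ queries. It reaches $t(n+1)$ open blocks with probability at most $\binom K{t(n+1)}(2\theta)^{t(n+1)}$. A union bound over the examples completes the proof. ∎

**Concluding the proof.** Let $\epsilon_0=c_0/40$ and $n=\lfloor\sqrt{c_0/(40\epsilon)}\rfloor$. Then $n\ge1$, $n=\Omega(1/\sqrt\epsilon)$ and $\gamma\ge40\epsilon$. Suppose an efficient learner exists in one of the three cases. Given $\varphi$, padded to be large, apply Lemma 4 and choose the code as follows.

- In case (a), use the identity code. Here $t=\lfloor k/2\rfloor$, and $K\le tn$ if $c$ is small enough.
- In case (b), use Lemma 5(i), with $L$ the least power of two such that $2Dt\le L^{1/10}$. Then $d=2DtL^2\le L^{2.1}$, so $2K\theta\le2L^{-0.16}\le d^{-1/15}$.
- In case (c), use Lemma 5(ii), with $r=\lceil3/\delta\rceil$ and $L=\lceil(Dtr)^{3/\delta}\rceil$. A large $C$ ensures $k\ge120r^3$. Then $d=DtrL\le L^{1+\delta/3}$ and $K\le L^{1-2\delta/3}$, so $2K\theta\le2/L\le d^{-1/15}$. We condition on the table being good, which has probability $1-o(1)$.

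In every case $d$ is polynomial in the size of $\varphi$, and the error in (6) is $o(1)$. In cases (b) and (c), a small enough $c$ gives $m\le d^{tn/15}$. So whenever $\varphi$ is satisfiable, Lemma 6 puts the learner's output laws under $\mathcal D_0'$ and $\mathcal D_1'$ within distance $o(1)$.

Run the learner on $\mathcal D_0'$, which we can sample, and let $g$ be its output. An excess risk of $\epsilon$ corresponds to a loss of $2Z\epsilon\le\gamma/2$ in $C_i'$.

If $\varphi$ is unsatisfiable, the guarantee on $\mathcal D_0'$, together with (5) and (6), gives
$$\mathbb E\,C_0'(g)\ge2+\tfrac32\gamma-o(1).$$

If $\varphi$ is satisfiable, the guarantee on $\mathcal D_1'$, together with (4), (6) and Lemma 6, gives $\mathbb E\,C_1'(g)\ge2-\gamma/2-o(1)$. Since $C_0'+C_1'\le4$,
$$\mathbb E\,C_0'(g)\le2+\tfrac12\gamma+o(1).$$

Repeat the run $O(1/\gamma^2)$ times. Each time, evaluate $Z\,y\,g(x)$ on a fresh, fully observed example from $\mathcal D_0'$. Comparing the average with $2+\gamma$ decides the satisfiability of $\varphi$ with probability at least $2/3$. All sampling can be done with fair coins up to exponentially small error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by the self-reducibility of satisfiability. ∎
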